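# Two view learning: the price of a single convex optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

SVM-2K replaces kernel Canonical Correlation Analysis (KCCA) followed by a Support Vector Machine (SVM) with one convex optimisation. We ask how far it can be improved by changing its losses. We work in the Gaussian model of two $d$-dimensional views with one shared factor, and allow any convex function of the two vectors of training outputs, with Euclidean regularisation. We determine the best sample complexity of this family for reaching error $1/3$, up to absolute constants. For a fixed canonical correlation in $[1/2,1)$ and a fully labelled sample whose labels have bias $d^{-1/2}$, the two stage method needs $O(d)$ examples. The best convex optimisation needs $\Theta(d^{3/2})$. The best one that treats the views symmetrically, as SVM-2K with equal constants does, needs $\Theta(d^2)$, which one view alone already achieves.

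## 1 Introduction

When an object is observed through two high dimensional representations, the part that they share is a natural place to look for its class. KCCA finds this part without labels, and an SVM can then be trained on the result. Farquhar et al. [6] merged the two stages. Their algorithm, SVM-2K, trains one SVM in each view and penalises the difference between the outputs. They explain its success by a reduction in Rademacher complexity.

The same design has been used with unlabelled data [14] and with other losses. For squared disagreement the complexity is known tightly [12], and the penalty amounts to a change of kernel [13]. In a latent factor model a small agreement penalty provably lowers the error [5]. Two stage learning has guarantees of its own [9]. Each of these results concerns a particular objective, so none tells us whether a better choice of losses would let one convex problem do the work of both stages.

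We show that no choice does, in the standard probabilistic model of CCA [2] with linear kernels and Euclidean regularisation. The lower bounds hold at every sample size. The objective need not be smooth or a sum over examples, and it may depend on the labels in any way. Matching upper bounds identify the best that convex coupling can achieve.

Limits on whole families of convex estimators are known in other settings. Long and Servedio [10] defeat convex potentials with label noise. Celentano and Montanari [3] treat convex penalties in regression, and Taheri et al. [15] treat separable convex losses, both with one view and a sample size proportional to the dimension. Closest in spirit, Mai and Couillet [11] observe that Laplacian regularisation can use unlabelled data less efficiently than a spectral method. Our trade-off between labels and pairs also resembles that between anchor quality and measurements in PhaseMax [7]. We know of no earlier polynomial separation from two stage learning that holds for all convex couplings. The main tool is Gordon's inequality [8], applied in the two directions familiar from [16].

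The next section defines the model and the algorithms. Section 3 states the results, Section 4 proves them, and Section 5 discusses what remains open.

## 2 Convex two view machines

Fix $d\ge2$, a correlation $\rho\in[1/2,1)$ and a label bias $\theta\in(0,1]$, and put $\sigma=\sqrt{1-\rho}$. For unknown unit vectors $u_A,u_B\in\mathbb R^d$, the feature vectors are

$$\phi_V=\sqrt\rho\,s\,u_V+(I-\rho\,u_Vu_V')^{1/2}z_V,\qquad V\in\{A,B\},$$

where $s\sim\mathcal N(0,1)$ and $z_A,z_B\sim\mathcal N(0,I)$ are independent. Each view is standard Gaussian, and the only nonzero canonical correlation is $\rho$.

The class is $\operatorname{sign}(s)$, and *error* means the probability of mispredicting it on a new pair. Either view alone permits the error

$$e_1=\arccos(\sqrt\rho)/\pi\le1/4,$$

which tends to zero as $\rho\to1$. An observed label equals the class with probability $(1+\theta)/2$, independently of everything else.

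The sample consists of $N$ independent pairs, forming the rows of matrices $X_A$ and $X_B$. The first $\ell$ pairs are labelled, where $1\le\ell\le N$. The supervised setting of [6] is $\ell=N$.

**Definition 1.** A *convex machine* assigns a convex function $\Phi_y:\mathbb R^N\times\mathbb R^N\to\mathbb R$ to each $y\in\{\pm1\}^\ell$, and computes

$$(\hat w_A,\hat w_B)=\arg\min\ \tfrac12\|w_A\|^2+\tfrac12\|w_B\|^2+\Phi_y(X_Aw_A,X_Bw_B).$$

It predicts with some function, possibly chosen from the data, of the scores $f_A=\langle\hat w_A,\phi_A\rangle$ and $f_B=\langle\hat w_B,\phi_B\rangle$. The machine is *symmetric* if every $\Phi_y$ is symmetric in its two arguments and the prediction uses only $f_A+f_B$.

The functions $\Phi_y$ may depend on $d,\rho,\theta,\ell,N$, but not on $u_A,u_B$. The minimiser exists and is unique by strong convexity.

SVM-2K is the machine in which $\Phi_y(p,q)$ is the minimum over thresholds $t_A,t_B$ of

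$$C^A\sum_{i\le\ell}\big(1-y_i(p_i+t_A)\big)_++C^B\sum_{i\le\ell}\big(1-y_i(q_i+t_B)\big)_++D\sum_{i\le N}\big(|p_i+t_A-q_i-t_B|-\epsilon\big)_+.$$

It is symmetric when $C^A=C^B$. Co-regularised least squares and the SVM on the sum of the kernels are also convex machines. Unequal positive weights on the two norms can be absorbed by rescaling the arguments of $\Phi_y$.

Below, $C$ and $c$ denote positive absolute constants that may change from line to line.

## 3 Sample complexity results

Let $\mathrm{err}_2$ be the least error of any function of $(f_A,f_B)$, and $\mathrm{err}_+$ the least error of any function of $f_A+f_B$. Write $\mathbb E_\phi$ for expectation over a new pair.

**Theorem 1.** *In the model of Section 2, let $0<\alpha<1/2$.*

*(a) Every convex machine satisfies*

$$P\big(\mathrm{err}_2\le\tfrac12-\alpha\big)\le C\exp\Big(\frac{\ell\theta^2}2-c\,\alpha^4\frac{(1-\rho)^2d^2}{N+d}\Big).$$

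*(b) For every $N$, every symmetric machine satisfies*

$$P\big(\mathrm{err}_+\le\tfrac12-\alpha\big)\le C\exp\Big(\frac{\ell\theta^2}2-c\,\alpha^4(1-\rho)^2d\Big).$$

*(c) For every convex machine, symmetric or not, the right hand side of (b) also bounds the probability that*

$$\mathbb E_\phi(f_A-f_B)^2<(1-\alpha)\big(\mathbb E_\phi f_A^2+\mathbb E_\phi f_B^2\big).$$

Part (c) concerns the purpose of the agreement penalty. When $1+\ell\theta^2$ is small compared with $(1-\rho)^2d$, the two scores differ on new data almost as much as independent scores would.

The exponential form of the bounds also covers parameter selection. By a union bound, choosing the best of $L$ prescribed machines, even with knowledge of the test error, adds only $\ln L$ to the exponents.

**Theorem 2.** *In the same model, let $N\ge10d$. Expected error at most*

$$e_1+C\sqrt{\frac dN+\frac{1+Q}{\ell\theta^2}}$$

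*is achieved by*

1. *KCCA with linear kernels followed by an SVM, with $Q=0$;*
2. *a convex machine, with $Q=(1-\rho)^2d^2/N$;*
3. *a symmetric machine, with $Q=(1-\rho)^2d$;*
4. *a label-weighted mean of the feature vectors of one view, with $Q=d$.*

We say that a method *succeeds* if its expected error is at most $1/3$ for all $u_A,u_B$.

**Corollary 3.** *In the same model, the number of labels needed for success is as in Table 1. The implied constants are absolute, except in the last column, where they depend on $\rho$.*

| | $N\ge Cd$ pairs | $\ell=N$, $\theta\le1-\rho$ | $\ell=N$, $\theta=d^{-1/2}$, $\rho$ fixed |
|---|---|---|---|
| KCCA + SVM | $\Theta\big(\frac1{\theta^2}\big)$ | $O\big(\frac1{\theta^2}+d\big)$ | $O(d)$ |
| Best convex machine | $\Theta\big(\frac{1+(1-\rho)^2d^2/N}{\theta^2}\big)$ | $\Theta\big(\frac1{\theta^2}+\frac{(1-\rho)d}\theta\big)$ | $\Theta(d^{3/2})$ |
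| Best symmetric machine | $\Theta\big(\frac{1+(1-\rho)^2d}{\theta^2}\big)$ | $\Theta\big(\frac{1+(1-\rho)^2d}{\theta^2}\big)$ | $\Theta(d^2)$ |
| One view | $O\big(\frac d{\theta^2}\big)$ | $O\big(\frac d{\theta^2}\big)$ | $O(d^2)$ |

Table 1: Labels needed for expected error $1/3$. In the first column, sufficiency presumes that this many pairs are available to be labelled.

The separation does not require label noise. Take $\theta=1$, fix $\rho$, and let $N=Cd$. Then KCCA followed by an SVM needs $O(1)$ labels, while every convex machine needs $\Omega(d)$. For symmetric machines no amount of unlabelled data removes this requirement.

The reason is roughly as follows. Along $u_V$ each view has private noise of variance $1-\rho$, which acts like one more irrelevant coordinate. Placing a fixed share of the weight on that coordinate gives up some freedom to fit the sample, at a normalised cost of order $(1-\rho)\sqrt d$. The shared factor adds variance to the outputs. CCA rewards this variance, but a convex objective can gain from it only through a linear term. The next section makes this precise.

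## 4 Background theory

We use the following standard facts; see [17] for the concentration results.

- A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.
- An $N\times d$ standard Gaussian matrix has norm at most $\sqrt N+2\sqrt d$, except with probability $e^{-d/2}$.
- For $N\ge d$, the empirical second moment matrix of $N$ samples from $\mathcal N(0,\Gamma)$ in $\mathbb R^d$ satisfies $\mathbb E\|\hat\Gamma-\Gamma\|\le C\|\Gamma\|\sqrt{d/N}$.
- A uniform unit vector $u\in\mathbb R^d$ satisfies $\mathbb Ee^{\langle a,u\rangle}\le e^{\|a\|^2/(2d)}$.

We also need Gordon's inequality for several independent matrices [8, 4, 1].

**Theorem 4.** *Let $\mathcal U$ and $\mathcal T$ be nonempty compact sets of $k$-tuples of vectors, and let $\psi$ be continuous. Let the matrices $G_j$ and the vectors $h_j,\xi_j$ be independent and standard Gaussian. Then*

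$$P\Big(\min_{a\in\mathcal U}\max_{g\in\mathcal T}\Big[\sum_jg_j'G_ja_j+\psi(a,g)\Big]\le0\Big)$$

$$\le2^kP\Big(\min_{a\in\mathcal U}\max_{g\in\mathcal T}\Big[\sum_j\big(\|a_j\|\langle g_j,h_j\rangle+\|g_j\|\langle\xi_j,a_j\rangle\big)+\psi(a,g)\Big]\le0\Big).$$

We recall why the sets need not be convex. Add $\sum_j\gamma_j\|a_j\|\|g_j\|$ to the first process, with independent standard normal $\gamma_j$. Its covariance between $(a,g)$ and $(\bar a,\bar g)$ then exceeds that of the second process by

$$\sum_j\big(\|a_j\|\|\bar a_j\|-\langle a_j,\bar a_j\rangle\big)\big(\|g_j\|\|\bar g_j\|-\langle g_j,\bar g_j\rangle\big).$$

This is nonnegative and vanishes when $a=\bar a$. Under these conditions Gordon's comparison theorem says that the first min-max stochastically dominates the second. Compact index sets follow from finite ones by approximation. Restricting to the event that all $\gamma_j\le0$ gives the factor $2^k$.

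### 4.1 Analysing an arbitrary convex objective

Let $k\in\{1,2\}$, $n=d-1$ and $M\ge1$. Let $G_1,\dots,G_k$ be independent $N\times d$ standard Gaussian matrices. Let $m\in\mathbb R^N$ be a random vector, independent of them, with

$$\mathbb Ee^{\langle g,m\rangle}\le e^{M^2\|g\|^2/2}\quad\text{for all }g.\tag{1}$$

For $w=(w_1,\dots,w_k)$ write $w_j=(b_j,v_j)\in\mathbb R\times\mathbb R^n$ and $\tilde w_j=(\sigma b_j,v_j)$. Define the random linear map

$$F(w)=\big(b_jm+G_j\tilde w_j\big)_{j\le k}.$$

**Theorem 5.** *Fix a convex $\Phi:\mathbb R^{kN}\to\mathbb R$, and let $\hat w$ minimise $J(w)=\frac12\|w\|^2+\Phi(F(w))$. For $0<\eta\le1$,*

$$P\Big(\hat w\ne0,\ \min_j\hat b_j^2\ge\eta\|\hat w\|^2\Big)\le C\exp(-c\,\eta^2\sigma^4n/M^2).$$

*In the symmetric case, where $k=2$ and $\Phi$ is invariant under exchange of the two blocks, the same holds with $\max_j$ in place of $\min_j$.*

We have no control of the scale or the curvature of $\Phi$, so we work with its level sets. Define the aligned and the orthogonal weights by

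$$\mathcal A=\{w:\|w\|=1,\ \min_jb_j^2\ge\eta\},\qquad\mathcal O=\{w:\|w\|\le1,\ b_j=0\text{ for all }j\},$$

using $\max_j$ in the symmetric case. We may assume that $\mathcal A$ is nonempty.

**Lemma 6.** *Let $K\subset\mathbb R^{kN}$ be nonempty, compact and convex, and in the symmetric case invariant under exchange of the blocks. With $\delta=C\exp(-c\,\eta^2\sigma^4n/M^2)$, at least one of the following holds:*

$$P\big(F(\mathcal A)\cap K\ne\emptyset\big)\le\delta,\qquad P\big(F(\mathcal O)\cap K=\emptyset\big)\le\delta.$$

**Proof.** *Step 1: comparison.* Let $S(g)=\max_{x\in K}\langle g,x\rangle$ and $\mathcal T=\{g:\sum_j\|g_j\|=1\}$. Put

$$\Xi(w,g)=\sum_j\Big(b_j\langle g_j,m\rangle+\|\tilde w_j\|\langle g_j,h_j\rangle+\|g_j\|\langle\xi_j,\tilde w_j\rangle\Big)-S(g),$$

where $h,\xi$ are standard Gaussian and independent of $m$.

If $F(\mathcal A)$ meets $K$, then $\min_{\mathcal A}\max_{\mathcal T}[\langle g,F(w)\rangle-S(g)]\le0$. If the convex set $F(\mathcal O)$ misses $K$, a separating hyperplane gives $\min_{\mathcal T}\max_{\mathcal O}[S(g)-\langle g,F(w)\rangle]\le0$. Apply Theorem 4 conditionally on $m$. For the second event, exchange the roles of the two variables and change the signs of the Gaussians. We obtain

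$$P\big(F(\mathcal A)\cap K\ne\emptyset\big)\le4P\big(\min_{\mathcal A}\max_{\mathcal T}\Xi\le0\big),\tag{2}$$

$$P\big(F(\mathcal O)\cap K=\emptyset\big)\le4P\big(\max_{\mathcal T}\min_{\mathcal O}\Xi\ge0\big).\tag{3}$$

*Step 2: one function controls both events.* For $x\in\mathbb R^{kN}$ and $p\in\mathbb R^k$ let

$$H(x,p)=\min_{t\in\mathbb R_+^k,\ \|t\|\le1}\ \max_{g\in\mathcal T}\Big[\langle g,x\rangle-S(g)+\sum_j\Big(t_j\langle g_j,h_j\rangle+(p_j-\sqrt n\,t_j)\|g_j\|\Big)\Big].$$

The bracket is affine in $(x,p,t)$, so $H$ is convex in $(x,p)$. It is nondecreasing in each $p_j$, and adding a constant to all the $p_j$ adds that constant to $H$. It is also 1-Lipschitz in $x$ and in $h$.

Split $\xi_j=(\xi_j^0,\xi_j^1)\in\mathbb R\times\mathbb R^n$ and put

$$R=\sum_j\Big(|\xi_j^0|+\big|\|\xi_j^1\|-\sqrt n\big|\Big).$$

For each admissible $t$, the weights $w_j=(0,-t_j\xi_j^1/\|\xi_j^1\|)$ form a point of $\mathcal O$. Substituting this point and minimising over $t$ gives

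$$\max_{\mathcal T}\min_{\mathcal O}\Xi\le H(0,0)+R.\tag{4}$$

For $w\in\mathcal A$ take $t_j=\|\tilde w_j\|$, which is admissible. Since $t_j^2-\|v_j\|^2=\sigma^2b_j^2$ and $t_j+\|v_j\|\le2$, we have $\|v_j\|\le t_j-\sigma^2b_j^2/2$. Also

$$\sum_j\|g_j\|\langle\xi_j,\tilde w_j\rangle\ge-\sqrt n\sum_j\|g_j\|\|v_j\|-R.$$

With $x(w)=(b_jm)_j$ and $p(w)=(\sqrt n\,\sigma^2b_j^2/2)_j$, it follows that

$$\max_{g\in\mathcal T}\Xi(w,g)\ge H\big(x(w),p(w)\big)-R.\tag{5}$$

*Step 3: the cost of alignment.* Let $\Delta=\sqrt n\,\sigma^2\eta/2$ and $\mu=\mathbb EH(0,0)$. In the general case put $p^1=p^2=(\Delta,\dots,\Delta)$. In the symmetric case put $p^1=(\Delta,0)$ and $p^2=(0,\Delta)$. Every $w\in\mathcal A$ satisfies $p(w)\ge p^i$ coordinatewise for some $i$. Moreover

$$\mathbb EH(0,p^i)\ge\mu+\Delta/2,\qquad i=1,2.\tag{6}$$

Indeed, in the general case the left side is $\mu+\Delta$. In the symmetric case the two expectations are equal, because $K$ and the law of $h$ are invariant under the exchange. By convexity their average is at least $\mathbb EH(0,(\Delta/2,\Delta/2))=\mu+\Delta/2$.

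*Step 4: the gain from the shared factor.* Let $\gamma^i$ be the subgradient of least norm of $H(\cdot,p^i)$ at $0$. It has norm at most 1. It depends only on $h$, and so is independent of $m$. For every $w\in\mathcal A$,

$$H\big(x(w),p^i\big)\ge H(0,p^i)-\sum_j|\langle\gamma_j^i,m\rangle|.\tag{7}$$

Collect the fluctuations in

$$R^*=R+|H(0,0)-\mu|+\sum_{i=1}^2\Big(|H(0,p^i)-\mathbb EH(0,p^i)|+\sum_j|\langle\gamma_j^i,m\rangle|\Big).$$

This is a sum of at most eleven terms. By Gaussian concentration and (1), each exceeds $r$ with probability at most $Ce^{-cr^2/M^2}$. Hence $4P(R^*\ge\Delta/4)\le\delta$ for suitable constants.

Combining (4)–(7),

$$\min_{\mathcal A}\max_{\mathcal T}\Xi\ge\mu+\Delta/2-R^*,\qquad\max_{\mathcal T}\min_{\mathcal O}\Xi\le\mu+R^*.$$

If $\mu\ge-\Delta/4$, the event on the right of (2) forces $R^*\ge\Delta/4$. Otherwise the event on the right of (3) does. ∎

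**Proof of Theorem 5.** We may assume $\delta<1$. For real $\lambda$ let

$$K_\lambda=\{x:\ r^2/2+\Phi(rx)\le\lambda\text{ for some }r>0\}.$$

This is the increasing union, over integers $i\ge1$, of the images of the compact convex sets

$$\{(f,r):\ r^2/2+\Phi(f)\le\lambda,\ \|f\|\le i,\ 1/i\le r\le i\}$$

under the perspective map $(f,r)\mapsto f/r$. These images are compact and convex, and they inherit the symmetry of $\Phi$. If $F(\mathcal A)$ meets $K_\lambda$ with probability above $\delta$, it meets one of the images with probability above $\delta$. So the alternative of Lemma 6 holds for $K_\lambda$ too.

Let $E$ be the event that $\hat w\ne0$ and $\hat w/\|\hat w\|\in\mathcal A$. Put $J_1=J(\hat w)$ on $E$ and $J_1=\infty$ otherwise. Let $J_0$ be the minimum of $J$ subject to all $b_j=0$. Since the minimiser of $J$ is unique, $J_1<J_0$ on $E$.

If $J_1\le\lambda$, then $F(\mathcal A)$ meets $K_\lambda$, as we see by taking $r=\|\hat w\|$. If $F(w)\in K_\lambda$ for some $w\in\mathcal O$, then $J(rw)\le\lambda$ for some $r>0$, so $J_0\le\lambda$. Thus for every $\lambda$,

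$$P(J_1\le\lambda)\le\delta\quad\text{or}\quad P(J_0>\lambda)\le\delta.$$

Let $\lambda^*=\inf\{\lambda:P(J_0>\lambda)\le\delta\}$, which is finite. Right continuity gives $P(J_0>\lambda^*)\le\delta$. The first alternative holds for all $\lambda<\lambda^*$, so $P(J_1<\lambda^*)\le\delta$. On $E$ we have $J_1<\lambda^*$ or $J_0>\lambda^*$. Hence $P(E)\le2\delta$. ∎

### 4.2 Lower bounds for convex machines

We now prove Theorem 1.

*Removing the labels.* Let $P_0$ be the law under which the pairs are as before and the labels are independent fair signs. The density of $P$ with respect to $P_0$ is $\prod_{i\le\ell}(1+\theta y_i\operatorname{sign}s_i)$, whose second moment under $P_0$ is $(1+\theta^2)^\ell$. By Cauchy–Schwarz, every event $E$ satisfies

$$P(E)\le e^{\ell\theta^2/2}P_0(E)^{1/2}.\tag{8}$$

Under $P_0$ we may condition on $y$, which makes $\Phi_y$ a fixed function.

*From error to alignment.* For $w=(w_A,w_B)\ne0$ let $b_V=\langle w_V,u_V\rangle$ and $q=(b_A^2+b_B^2)/\|w\|^2$. The sum of the scores is $\sqrt\rho\,(b_A+b_B)s$ plus independent Gaussian noise of variance $(1-\rho q)\|w\|^2$. Its correlation $\kappa$ with $s$ therefore satisfies

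$$\kappa^2\le\frac{2\rho q}{2\rho q+1-\rho q}\le2q.$$

The best function of this sum has error $\arccos|\kappa|/\pi\ge(1-|\kappa|)/2$. So error at most $\frac12-\alpha$ requires

$$q\ge2\alpha^2.\tag{9}$$

*Parts (b) and (c).* Choose bases whose first vectors are $u_A$ and $u_B$. Then $(X_Aw_A,X_Bw_B)=F(w)$ with $k=2$ and $m=\sqrt\rho\,(s_1,\dots,s_N)$. Condition (1) holds with $M=1$.

By (9), the event in (b) forces $\hat w\ne0$ and $\max_V\hat b_V^2\ge\alpha^2\|\hat w\|^2$. The symmetric case of Theorem 5, together with (8), gives (b).

For (c), note that

$$\mathbb E_\phi f_A^2+\mathbb E_\phi f_B^2=\|\hat w\|^2,\qquad\mathbb E_\phi(f_A-f_B)^2=\|\hat w\|^2-2\rho\,\hat b_A\hat b_B.$$

The event in (c) forces $|\hat b_A\hat b_B|>\alpha\|\hat w\|^2/2$, and hence $\min_V\hat b_V^2>\alpha^2\|\hat w\|^2/4$. The general case of Theorem 5 and (8) give (c).

*Part (a).* By Gaussianity, the best function of the two scores depends only on a linear combination of them. Apply (9) to the correspondingly rescaled weights. The event in (a) then forces

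$$\hat w_V\ne0\quad\text{and}\quad\hat b_V^2\ge2\alpha^2\|\hat w_V\|^2\tag{10}$$

for $V=A$ or $V=B$. We bound the $P_0$-probability of (10) for $V=B$; the other case is identical.

The machine commutes with rotations of view $A$, so this probability does not depend on $u_A$. We may therefore draw $u_A$ uniformly from the sphere. The matrix $X_A$ is standard Gaussian for every $u_A$, and so is independent of $u_A$.

Condition on $X_A$ and $y$. Then $\hat w_B$ minimises $\frac12\|w_B\|^2+\Phi(X_Bw_B)$ for the fixed, finite, convex function

$$\Phi(f)=\min_{w_A}\ \tfrac12\|w_A\|^2+\Phi_y(X_Aw_A,f).$$

We have $X_Bw_B=F(w_B)$ with $k=1$ and the same $m$ as above. The Gaussian matrix in $F$ consists of the private noise of view $B$, and is independent of $(X_A,u_A,m)$. Gaussian regression of $s$ on $\phi_A$ gives

$$m=\rho X_Au_A+\sqrt\rho\,\sigma e,$$

where $e$ is standard Gaussian and independent of $(X_A,u_A)$. Hence (1) holds conditionally, with $M^2=1+\|X_A\|^2/d$. Outside an event of probability $e^{-d/2}$, this is at most $6(N+d)/d$.

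Theorem 5 now bounds the $P_0$-probability of (10) by

$$e^{-d/2}+C\exp\Big(-c\,\alpha^4\frac{\sigma^4d^2}{N+d}\Big).$$

The first term is absorbed in the second, and (8) gives (a). ∎

### 4.3 Attaining the bounds

**Proof of Theorem 2.** We use the labels of the first $\ell'=\lceil\ell/2\rceil$ pairs, and treat the other $N'=N-\ell'$ pairs as unlabelled. Then $N'-2d\ge N/4$. Put $\tau=4\pi/(\ell\theta^2)$.

Two centred, jointly Gaussian variables differ in sign with probability equal to the angle between them divided by $\pi$. Consequently

$$P(\operatorname{sign}f\ne\operatorname{sign}f_0)\le\|f-f_0\|_{L^2}/\|f_0\|_{L^2}.\tag{11}$$

Each of the weight vectors $(u_A,0)$, $(0,u_B)$ and $(u_A,u_B)$ has error at most $e_1$. It therefore suffices to approximate one of them.

*Two stages.* The covariance $\Gamma$ of $(\phi_A,\phi_B)$ has norm at most 2. Let $\hat\Gamma$ be its estimate from the unlabelled pairs and $\varepsilon=\|\hat\Gamma-\Gamma\|$, so that $\mathbb E\varepsilon\le C\sqrt{d/N}$.

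Suppose that $\varepsilon$ is below a small absolute constant. By Markov's inequality this fails with probability at most $C\sqrt{d/N}$. The matrix $\hat\Gamma_{AA}^{-1/2}\hat\Gamma_{AB}\hat\Gamma_{BB}^{-1/2}$ is then within $C\varepsilon$ of $\rho u_Au_B'$, whose singular value gap is at least $1/2$. By Wedin's perturbation theorem, the leading canonical pair is within $C\varepsilon$ of $\pm(u_A,u_B)$.

Let $f$ be the sum of the two canonical variates, and $\kappa$ its correlation with $s$. Then $|\kappa|\ge1/2$, and by (11) the classifier $\operatorname{sign}(\kappa f)$ has error at most $e_1+C\varepsilon$.

Train an SVM without threshold on the single feature $f$. Differentiating its objective at zero shows that its weight has the sign of $\sum_{i\le\ell'}y_if_i$. Since $\mathbb E[yf]=\theta\kappa\sqrt{2/\pi}\,\|f\|_{L^2}$, Chebyshev's inequality shows that this sign differs from that of $\kappa$ with probability at most $\min(1,\tau)\le\sqrt\tau$. This proves item 1.

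*One view.* For $\omega\in\{0,1\}$ let

$$z=a\sum_{i\le\ell'}y_i\,(\phi_{A,i},\ \omega\phi_{B,i}),\qquad a=\frac1{\ell'\theta\sqrt{2\rho/\pi}}.$$

Then $z=(u_A,\omega u_B)+\zeta$, where $\mathbb E\zeta=0$ and $\mathbb E\zeta\zeta'\preceq2a^2\ell'I\preceq\tau I$. In particular, the first block of $z$ is within mean square distance $\tau d$ of $u_A$. With (11) this proves item 4.

*Convex machines.* For a parameter $\Lambda>0$ take

$$\Phi_y(p,q)=\Lambda\Big[\tfrac12\sum_{i>\ell'}(p_i-q_i)^2-a\sum_{i\le\ell'}y_i(p_i+\omega q_i)\Big].$$

For $\omega=1$ predict with $\operatorname{sign}(f_A+f_B)$, which gives a symmetric machine. For $\omega=0$ predict with $\operatorname{sign}(f_B)$.

Let $Z$ have rows $(\phi_{A,i},-\phi_{B,i})$ for $i>\ell'$. The solution is $(Z'Z+I/\Lambda)^{-1}z$. By bounded convergence it suffices to analyse the limit $(Z'Z)^{-1}z$ and then take $\Lambda$ large. By rotation invariance, the choice of $\Lambda$ does not depend on $u_A,u_B$.

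Write $Z=G\Sigma^{1/2}$, where $G$ is standard Gaussian and independent of $z$, and

$$\Sigma=\begin{pmatrix}I&-\rho u_Au_B'\\-\rho u_Bu_A'&I\end{pmatrix}.$$

The matrix $\Pi=\sigma^2\Sigma^{-1}$ fixes $(u_A,u_B)$, and its other eigenvalues are at most $\sigma^2$. Thus

$$\operatorname{tr}\Pi\le1+2d\sigma^2,\qquad\operatorname{tr}\Pi^2\le1+2d\sigma^4.$$

For a fixed unit vector $e$, block inversion shows that $(G'G)^{-1}e$ is a positive multiple of $e+\beta$. Here $-\beta\in e^\perp$ is the least squares coefficient of $Ge$ on the restriction $G_\perp$ of $G$ to $e^\perp$. Given $G_\perp$, the vector $\beta$ is centred Gaussian with covariance $(G_\perp'G_\perp)^{-1}$. This inverse Wishart matrix has mean $I/(N'-2d)$ on $e^\perp$, so $\mathbb E\beta\beta'\preceq4I/N$.

Condition on $z$ and take $e$ in the direction of $\Sigma^{-1/2}z$. Then $(Z'Z)^{-1}z$ is a positive multiple of $\Pi z+r$, where $r=(z'\Pi z)^{1/2}\,\Pi^{1/2}\beta$. We have

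$$\mathbb E\|r\|^2\le(2+\tau\operatorname{tr}\Pi)\frac{4\operatorname{tr}\Pi}N\le C\Big(\frac dN+\tau\,\frac{1+\sigma^4d^2}N\Big).\tag{12}$$

If $\omega=1$, then $\Pi z=(u_A,u_B)+\Pi\zeta$ and $\mathbb E\|\Pi\zeta\|^2\le\tau(1+2d\sigma^4)$. Since $d\le N$, (11) and (12) give item 3.

If $\omega=0$, the second block of $\Pi z$ is exactly

$$\frac\rho{1+\rho}\big(1+\langle u_A,\zeta_A\rangle\big)u_B.$$

Here $\rho/(1+\rho)\ge1/3$ and $\mathbb E\langle u_A,\zeta_A\rangle^2\le\tau$. Now (11) and (12) give item 2. ∎

**Proof of Corollary 3.** The upper bounds follow from Theorem 2, because $e_1\le1/4$. In the second column every entry is at least $d$, so the condition $N\ge Cd$ costs only a constant factor.

For the lower bounds, we first show that every successful method has $\ell\theta^2\ge\ln(10/9)$. Replacing $(u_A,u_B)$ by its negative preserves the law of the pairs and reverses the class. Under $P_0$ the two expected errors therefore sum to 1. In each case $P$ is within total variation distance $\frac12(e^{\ell\theta^2}-1)^{1/2}$ of $P_0$. Success thus requires $2/3\ge1-(e^{\ell\theta^2}-1)^{1/2}$, which is the claim.

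By Markov's inequality, a successful method has error at most $5/12$ with probability at least $1/5$. Theorem 1 with $\alpha=1/12$ gives $\ell\theta^2\ge cQ-C$. Here $Q=\sigma^4d^2/(N+d)$ for convex machines and $Q=\sigma^4d$ for symmetric ones. Together the two bounds give $\ell\theta^2\ge c(1+Q)$. This settles the first column and the symmetric entry of the second.

Finally, let $\ell=N$ and $\theta\le1-\rho$, and put $x=(1-\rho)d/\theta\ge d$. A successful convex machine has $\ell(\ell+d)\ge cx^2$, and hence $\ell\ge cx$. This completes the second column. The third is its special case $\theta=d^{-1/2}$ for large $d$. ∎

## 5 Conclusions

Merging KCCA and the SVM into one convex problem has a statistical price. In the Gaussian model with one shared factor, this price can be polynomial in the dimension, and no choice of convex losses removes it. Symmetric coupling saves at most a factor of order $(1-\rho)^{-2}$ on the $d/\theta^2$ labels that suffice for one view. This leaves room for moderate gains such as those reported in [6], and for large gains when the views agree almost exactly.

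The order-optimal convex machine of Section 4.3 fits the labels in one view and predicts only from the other. At a fixed correlation and for $d^{-1/2}\le\theta\le1-\rho$, it lowers the supervised sample size from order $d/\theta^2$ to order $d/\theta$. Two stages need only $O(d)$.

For SVM-2K with $C^A\ne C^B$, parts (a) and (c) of Theorem 1 apply, but we have not shown that its averaged output obeys the stronger bound (b). Definition 1 also excludes learned kernels, graph regularisers, non-Euclidean penalties on the weights, and sequences of convex problems. It would be interesting to know how many convex problems must be solved in turn to match KCCA followed by an SVM.
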